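# Provable Limits of Nonconvex Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model often changes the population it serves. The model is performatively stable if retraining on the population it induces leaves it unchanged. For smooth nonconvex losses, known retraining schemes reach stationarity only up to a bias that grows with the sensitivity of the population. Can a better algorithm remove this bias, at least when the feedback is simple? We answer this question for populations of $m$ groups whose shares respond to the model. For convex losses and fixed $m$, the problem is easy in every dimension. For nonconvex losses, we prove that beating the bias by more than a constant factor is PPAD-hard, already with two groups and a known linear response. With unlimited computation, reaching accuracy $\delta$ with $d$ parameters takes $\Theta(d\log(1/\delta))$ deployments for two groups and $(1/\delta)^{\Theta(d)}$ deployments for three or more. Finally, serving $m$ models side by side removes the bias efficiently, whereas doing so with $m-1$ models is PPAD-hard.

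## 1 Introduction

Performative prediction (Perdomo et al., 2020) studies learning when the data distribution depends on the deployed model. A basic example is a service whose users belong to a few groups. A new model attracts some groups and drives others away, so the next training set has a different composition (Hashimoto et al., 2018). The learner would like a stable model, one that needs no further training on the data it generates.

For strongly convex losses and weak feedback, repeated retraining converges to such a model. For nonconvex losses, the natural goal is a *stationary* stable model, at which the gradient of the risk on the induced distribution is small. Li and Wai (2024) introduce this notion and analyze stochastic gradient descent with greedy and lazy deployment. Their guarantees contain a bias that does not vanish with more iterations. Even with exact gradients, the guaranteed gradient norm is of order $\varepsilon$, the sensitivity of the distribution to the model. Exactly stationary stable models exist on compact convex domains, so two questions arise:

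(i) Can an efficient algorithm remove the bias?

(ii) If computation is free, how many deployments does it take to remove it?

When the distribution can move in as many directions as the model has parameters, it can encode an arbitrary fixed-point problem. Anagnostides et al. (2026) use such encodings to prove that stability is PPAD-hard even for quadratic losses. This argument does not reach low-dimensional feedback. If only the shares of a fixed number of groups respond, every convex instance reduces to a fixed-point problem of constant dimension. Nonconvex instances without feedback are also easy, since gradient descent finds approximately stationary points at a dimension-free rate. To our knowledge, both questions have been open when nonconvexity and low-dimensional feedback occur together. We resolve them through three contributions.

1. (Hardness of Removing the Bias) With two groups and a known linear response, reaching accuracy $c\varepsilon$ is PPAD-hard for an absolute constant $c>0$. It also requires exponentially many gradient queries.
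2. (Deployment Complexity) For fixed sensitivity, accuracy $\delta$ takes $\Theta(d\log(1/\delta))$ deployments with two groups and $(1/\delta)^{\Theta(d)}$ deployments with three or more.
3. (Pools of Models) For fixed $m$, a pool of $m$ models that are all nearly stationary on their pooled data can be found at a dimension-free polynomial cost. With $m-1$ models, the problem is PPAD-hard.

## 2 Related Works

Most convergence results for performative stability assume strong convexity (Perdomo et al., 2020; Mendler-Dünner et al., 2020). Mofakhami et al. (2023) treat neural networks by moving the convexity assumptions to the space of predictions. Li and Wai (2024) give the upper bounds for general smooth losses discussed above. Kehrenberg et al. (2026) survey the area.

The closest lower bounds are those of Anagnostides et al. (2026), who locate the onset of PPAD-hardness for strongly convex losses. Our results differ in two ways: (1) our feedback has only one or two dimensions, a regime in which convex instances are easy; (2) we separate the cost of computation from the number of deployments, and the two become exponential at different numbers of groups. Farina and Perdomo (2026a,b) avoid hardness by deploying mixtures that satisfy stability on average. Our pools instead require each member to be stationary on the pooled data, and we determine how many members make this tractable.

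Our construction builds on the path embedding of Hirsch et al. (1989) and on the use of error-correcting codes in such embeddings by Rubinstein (2016). Their vector fields are unconstrained. Fearnley et al. (2023) embed paths in gradient fields, which requires a potential that is monotone along the path. Our fields are gradients up to one scalar coupling, and we replace the potential by an angle. The use of a rotation to defeat a descent argument also appears in the spiral example of Tsitsiklis and Van Roy (1997). Our upper bounds use a discrete form of the continuation theorem of Browder (1960), proved from Brouwer's theorem as in Solan and Solan (2023), and simplicial approximation in the tradition of Scarf (1967).

## 3 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\Pi$ for the projection onto $\mathbb B$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A subscript $m$ allows dependence on $m$.

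### 3.1 Performative Stability

There are $m\ge2$ groups with risks $\ell_0,\dots,\ell_{m-1}:\mathbb B\to\mathbb R$. We assume throughout that each $\nabla\ell_i$ is $1$-Lipschitz and has norm at most $1$. For group shares $p$ in the probability simplex $\Delta_m$, the risk is $\ell(\theta;p)\doteq\sum_i p_i\ell_i(\theta)$. This includes any problem whose data take $m$ values.

Deploying $\theta$ induces shares $D(\theta)\in\Delta_m$. The response $D$ is $\varepsilon$-sensitive for some $\varepsilon\in(0,1]$, meaning that
$$\mathrm{TV}(D(\theta),D(\theta'))\le\varepsilon\|\theta-\theta'\|.$$
We measure stationarity by
$$\operatorname{gap}(\theta;p)\doteq\|\theta-\Pi(\theta-\nabla\ell(\theta;p))\|,\qquad \operatorname{gap}(\theta)\doteq\operatorname{gap}(\theta;D(\theta)),$$
and call $\theta$ *$\delta$-stable* if $\operatorname{gap}(\theta)\le\delta$. We take $\delta\le1/2$. Brouwer's theorem gives a $0$-stable model. The projection is never active in our hard instances, so there the gap equals the gradient norm studied by Li and Wai (2024). Since $\Pi$ is nonexpansive,
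$$|\operatorname{gap}(\theta;p)-\operatorname{gap}(\theta;p')|\le2\,\mathrm{TV}(p,p').\tag{1}$$

Let $\operatorname{Train}(p)$ run projected gradient descent on $\ell(\cdot;p)$ from the origin, with unit steps, until $\operatorname{gap}(\theta;p)\le\delta/2$. Each step lowers the risk by at least half the squared gap, and the total decrease is at most $1$. Hence it stops within $8/\delta^2$ steps. By (1),
$$\operatorname{gap}(\operatorname{Train}(D(0)))\le2\varepsilon+\delta/2.\tag{2}$$
A bias of order $\varepsilon$ is therefore attainable with one deployment.

For convex risks the bias can be removed. The minimizer $\theta(p)$ of $\ell(\theta;p)+\delta\|\theta\|^2/4$ over $\mathbb B$ satisfies $\operatorname{gap}(\theta(p);p)\le\delta/2$ and is $(4/\delta)$-Lipschitz in $p$. A grid search for an approximate fixed point of $p\mapsto D(\theta(p))$ thus finds a $\delta$-stable model with $O_m(\delta^{-2(m-1)})$ deployments.

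### 3.2 Measures of Cost

A *deployment* of $\theta$ reveals $D(\theta)$. A *gradient query* reveals all $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$. Algorithms may be adaptive and randomized, and must succeed with probability $2/3$ on every instance. In statements about PPAD, the risks are given by a program that evaluates them and their gradients to any requested number of bits in polynomial time.

### 3.3 Two Search Problems

In **End-of-Line**, a directed graph has in-degrees and out-degrees at most one, and vertex $0$ has a successor but no predecessor. A *solution* is any other vertex of total degree one. When the graph is described by circuits, this problem defines PPAD (Papadimitriou, 1994).

In **Discrete Brouwer**, we query a map $\Gamma:\{0,\dots,N\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ with two properties. First, $j+\Gamma(j)$ lies in the grid for every $j$. Second, grid points at $\ell_\infty$ distance at most one never receive opposite nonzero values. The task is to find a zero of $\Gamma$. For $k=2$, randomized algorithms need $\Omega(N)$ queries (Chen and Teng, 2007). Since an answer can be verified, this holds for both zero-error and bounded-error algorithms.

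## 4 Hardness of Removing the Bias

We first address Question (i). The response below is known to the learner and depends linearly on one parameter.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for $m=2$ and $D_1(\theta)=\frac12+\frac\varepsilon4\theta_1$.*

1. *For every fixed rational $\varepsilon\in(0,1]$, finding a $c\varepsilon$-stable model is PPAD-hard.*
2. *For $d\ge12$ and $\delta\le c\varepsilon$, finding a $\delta$-stable model requires $(\varepsilon/\delta)^{cd}$ gradient queries.*

Thus (2) is optimal up to a constant factor among algorithms that make subexponentially many queries. We obtain the theorem from three lemmas. Fix an End-of-Line graph, a scale $0<h\le1/100$, and a *code* $E$ that maps vertices into the unit ball of $\mathbb R^n$, with $E(0)=0$ and pairwise distances at least $20h$.

**Lemma 1.** *In every dimension at least $2n+2$, there are $C^2$ functions $f,g,\tau$ and disjoint sets $T_u\subset\{\|\xi\|\le3\}$, one for each non-isolated vertex $u$, with the following properties. We call the sets $T_u$ tubes.*

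1. *The supports of $f,g,\tau$ lie in the union of the tubes, and $|\tau|\le1$. The three functions and their first two derivatives have norm at most $C/h^2$.*
2. *$T_0$ contains $\{\|\xi\|<2h\}$. If $\xi\in T_u$, $\xi'\in T_{u'}$ and $\|\xi-\xi'\|\le h$, then $u$ and $u'$ are equal or adjacent.*
3. *Unless $\xi$ lies in the tube of a solution, $\|\xi+\nabla f(\xi)+\tau(\xi)\nabla g(\xi)\|\ge h/2$.*
4. *From $\xi$ and $E$ alone, one can name a vertex $u$ such that $\xi$ lies in $T_u$ or in no tube. The predecessor and successor of $u$ then determine $f,g,\tau$ and their gradients at $\xi$.*

Appendix B.1 gives the construction. A bounded potential cannot decrease steadily along an exponentially long path. The term $\tau\nabla g$ removes this obstacle because it can imitate the gradient of an angle, which keeps turning while all the functions stay bounded.

The next lemma converts this field into a single function $\Psi$ of $X=(x,t,s)$, where $t$ and $s$ are scalars. Let $e_t$ be the unit vector of coordinate $t$. Given $K$, we call $X$ *$\lambda$-critical* if $\|\nabla\Psi(X)-\lambda e_t\|\le1/K$.

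**Lemma 2.** *Let $L\ge1$. There is a number $K\in[100L,(L/h)^C]$, depending only on $L$ and $h$, and in every dimension at least $2n+4$ a $C^2$ function $\Psi$, such that*
$$\|\nabla\Psi(X)\|,\ \|\nabla^2\Psi(X)\|\le K(1+\|X\|),\qquad\langle\nabla\Psi(X),X\rangle\ge\|X\|^2-K(1+\|X\|).\tag{3}$$
*Every $\lambda$-critical point $X$ determines a vertex $u(X)$, and the following hold.*

1. *If $u(X)$ is not a solution, then either $|s-L|\le1/K$ and $\lambda\le3$, or $|s+L|\le1/K$ and $\lambda\ge-3$.*
2. *If $|\lambda|\ge5$, then $u(X)=0$.*
3. *If $X'$ is $\lambda'$-critical and $\|X-X'\|\le1/K$, then $u(X)$ and $u(X')$ are equal or adjacent.*

We prove Lemma 2 in Appendix B.2. It describes a switch with input $\lambda$ and output $s$. A large input forces the output to the opposite extreme, and finding an intermediate output solves End-of-Line.

We now assemble $k$ switches into group risks. Let $R\doteq16kK$ and write $R\theta=X=(X_1,\dots,X_k)$, with blocks $X_i=(x_i,t_i,s_i)$ of dimension at least $2n+4$. Order the coordinates so that $\theta_i=s_i/R$ for $i\le k$. Given $B\ge1$ and an affine map $\lambda:\Delta_m\to\mathbb R^k$ with $\|\lambda\|\le B$, define
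$$\ell(\theta;p)\doteq\frac1{BR^5}\sum_{i=1}^k\big(\Psi(X_i)-\lambda_i(p)\,t_i\big).\tag{4}$$
This expression is affine in $p$, so its values at the vertices of $\Delta_m$ define the group risks.

**Lemma 3.** *The risks (4) satisfy the assumptions of Section 3.1. If $\|\lambda(p)\|\le R/4$, then $\operatorname{gap}(\theta;p)=\|\nabla\ell(\theta;p)\|$ on $\mathbb B$. If in addition $\operatorname{gap}(\theta;p)\le1/(BKR^5)$, then every block $X_i$ is $\lambda_i(p)$-critical.*

Appendix B.3 contains the proof. Theorem 1 follows by feeding the output of one switch back into its input, as we show in Appendix B.4.

## 5 Deployment Complexity

We turn to Question (ii). The learner now knows the risks and has unlimited computation, but the response is unknown. Let $\operatorname{Dep}_m(d,\varepsilon,\delta)$ be the least number of deployments that suffices to find a $\delta$-stable model on every instance.

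**Theorem 2.** *There is an absolute constant $c>0$ such that, for $d\ge12$ and $\delta\le c\varepsilon$,*
$$c\,d\log(\varepsilon/\delta)\le\operatorname{Dep}_2(d,\varepsilon,\delta)\le(d+1)\log_2(17/\delta)+2,$$
*and for every $m\ge3$,*
$$(\varepsilon/\delta)^{cd}\le\operatorname{Dep}_m(d,\varepsilon,\delta)\le(11/\delta)^d.$$

For fixed $\varepsilon$, and uniformly when $\delta\le c\varepsilon^2$, these bounds are $\Theta(d\log(1/\delta))$ and $(1/\delta)^{\Theta(d)}$. The upper bound for two groups rests on the following lemma, in which we identify $p\in\Delta_2$ with the share of group $1$.

**Lemma 4.** *Let $m=2$ and $\eta>0$. There are points $(\theta^j,p^j)\in\mathbb B\times[0,1]$, $j=0,\dots,M$, with $p^0=0$, $p^M=1$ and $\operatorname{gap}(\theta^j;p^j)=0$, such that consecutive points are within distance $\eta$ and $M\le2(1+4/\eta)^{d+1}$.*

We prove Lemma 4 in Appendix B.5 and Theorem 2 in Appendix B.6. The chain in Lemma 4 depends only on the risks, so the learner can compute it offline and then bisect it using deployments. Our switch makes the chain exponentially long, which matches the cost of bisection. With three groups, two switches form an exponentially large square grid, where bisection is no longer available.

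## 6 Pools of Models

Suppose that the learner may serve model $\theta^j$ to a fraction $\mu_j$ of the traffic, where $\sum_j\mu_j=1$. The pooled data then have shares $\bar p\doteq\sum_j\mu_jD(\theta^j)$. We call the pool *$\delta$-stable* if $\operatorname{gap}(\theta^j;\bar p)\le\delta$ for every member $j$. For one member this is the earlier definition.

**Theorem 3.** *Fix $m\ge2$.*

1. *A $\delta$-stable pool of at most $m$ models can be found with $O_m(\delta^{-(m-1)})$ deployments, $O_m(\delta^{-(m+1)})$ gradient queries, and $O_m(\delta^{-(m-1)})$ linear programs in $m$ variables. For $m=2$, $O(\log(1/\delta))$ deployments and $O(\delta^{-2}\log(1/\delta))$ gradient queries suffice.*
2. *There is $c_m>0$ such that, for every fixed rational $\varepsilon\in(0,1]$, finding a $c_m\varepsilon$-stable pool of at most $m-1$ models is PPAD-hard. This holds for the known response $D_i(\theta)=1/m+\varepsilon\theta_i/m^2$, $i=1,\dots,m-1$.*

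Appendix B.7 contains the proof. Nonconvex training can jump between distant models when the shares change slightly. A pool of $m$ models can interpolate across any such jump in the $(m-1)$-dimensional simplex. The second part shows that smaller pools cannot do so efficiently.

## 7 Limitations and Future Works

Our lower bounds are worst-case statements about smooth risks. The hard risks are purpose-built, their nonconvex part is scaled in proportion to $\varepsilon$, and the constants are not optimized. Particular architectures or responses may be easier. For example, if each group's share is proportional to a positive function of its own risk, the retraining direction is a rescaled gradient, and our lower bounds do not apply. Our upper bounds assume that deployments reveal the shares exactly, and we have not studied optimal sample sizes. Finally, the deployment complexity of pools with between $2$ and $m-1$ members remains open.

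## 8 Conclusion

The bias in nonconvex performative prediction is a computational barrier even when a single share responds linearly to the model. With two groups, few deployments contain enough information to remove it, although using that information is intractable. With three groups, the number of deployments itself becomes exponential. Serving as many models as there are groups avoids both obstacles, and no smaller pool avoids the computational one.

## A Algorithms

**Algorithm 1: Chain bisection for two groups**

1. Compute the chain of Lemma 4 with $\eta=\delta/4$. Set $a\gets0$ and $b\gets M$.
2. While $b-a>1$, let $j\gets\lfloor(a+b)/2\rfloor$ and deploy $\theta^j$. Set $a\gets j$ if $D_1(\theta^j)\ge p^j$, and $b\gets j$ otherwise.
3. Return $\theta^a$.

**Algorithm 2: Pooled retraining**

1. Triangulate $\Delta_m$ into $O_m(\delta^{-(m-1)})$ cells of TV diameter at most $\delta/4$.
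2. For each vertex $p$ of the triangulation, compute $\theta^p\gets\operatorname{Train}(p)$ and deploy it.
3. Find a cell and convex weights $\mu_p$ on its vertices with $\sum_p\mu_pD(\theta^p)=\sum_p\mu_p\,p$.
4. Return the models of that cell with these weights.

## B Proof of Theoretical Results

Let $\sigma(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, and $\sigma'(t)=30t^2(1-t)^2\le15/8$ on $[0,1]$. Since $h\le1/100$, we can absorb absolute constants into powers of $h$.

### B.1 Lemma 1

*Proof.* **Tubes.** Write
$$\xi=(\rho\cos\psi-1,\ \rho\sin\psi,\ w),\qquad\rho\ge0,\quad\psi\in(-\pi,\pi].$$
The first $2n$ coordinates of $w$ form two blocks of size $n$. Let $u^-$ and $u^+$ be the predecessor and successor of a non-isolated vertex $u$, with a missing neighbor replaced by $u$. Define
$$\gamma_u(\psi)\doteq\Big(E(u)+\sigma(-\psi-1)\big(E(u^-)-E(u)\big),\ \ E(u)+\sigma(\psi-1)\big(E(u^+)-E(u)\big)\Big),$$
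padded with zeros if necessary. The first block equals $E(u)$ for $\psi\ge-1$, and the second equals $E(u)$ for $\psi\le1$. Also $\|\gamma_u\|\le\sqrt2$ and $\|\gamma_u'\|\le4$. Set
$$y_u\doteq(\rho-1,\ w-\gamma_u(\psi)),\qquad r_u\doteq\|y_u\|/h,\qquad T_u\doteq\{r_u<6\}.$$
On a tube, $|\rho-1|<0.06$ and $\|\xi\|\le3$.

Take $\xi\in T_u$ and $\xi'\in T_{u'}$ with $\|\xi-\xi'\|\le h$. If both angles are at least $-1$, comparing first blocks gives $\|E(u)-E(u')\|\le13h$, so $u=u'$. If both are at most $1$, the second blocks give the same conclusion. In particular, the tubes are disjoint. In the remaining case we may assume $\psi>1$ and $\psi'<-1$. The angles are within $2h$ on the circle, so $\psi\ge2$. Comparing second blocks now gives $u'=u^+$.

If $\|\xi\|<2h$, then $|\psi|\le1$, $\gamma_0(\psi)=0$ and $\|y_0\|\le\|\xi\|$. Hence
$$\{\|\xi\|<2h\}\subset\{r_0<2\}.\tag{5}$$
This proves property 2.

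**Functions.** Define the gate
$$\chi_u(\psi)\doteq\begin{cases}\sigma(2+\psi/h)&\text{if $u$ has no predecessor},\\ \sigma(2-\psi/h)&\text{if $u$ has no successor},\\ 1&\text{otherwise,}\end{cases}$$
and the profiles
$$W(r)\doteq1-\sigma\Big(\frac{r-1}3\Big),\qquad I(r)\doteq\sigma(5-2r),\qquad J(r)\doteq\sigma(2r-5)\,\sigma(5-r).$$
We have $W=1$ on $[0,1]$ and $W=0$ on $[4,\infty)$. Moreover, $-5/8\le W'\le0$ everywhere and $|W'|\ge40/81$ on $[2,3]$. We also have $I=1$ on $[0,2]$ and $J=1$ on $[3,4]$. The function $I$ vanishes for $r\ge5/2$, and $J$ vanishes outside $(5/2,5)$.

On $T_u$, dropping the subscript $u$, set
$$f_0\doteq-10h\chi W(r),\qquad a\doteq6\chi\,(J(r)+I(r))\cos\psi,\qquad b\doteq6\chi\,(J(r)-I(r))\sin\psi.$$
Set these functions to zero outside the tubes, and let
$$f\doteq f_0-ab,\qquad g\doteq12b,\qquad\tau\doteq a/6.$$

The functions vanish for $r\ge5$, so the only gluing to check is at $\psi=\pm\pi$. For $\psi\ge2$, the contributing vertices are those with a successor, and they have $\chi_u=1$ and $\gamma_u=(E(u),E(u^+))$. For $\psi\le-2$, they are those with a predecessor, and they have $\chi_u=1$ and $\gamma_u=(E(u^-),E(u))$. On both sides we therefore have the same sum over edges. Thus the functions are $C^2$, with supports in the union of the tubes.

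Near the tubes, $\rho$, a local branch of $\psi$, and $\gamma_u$ have their first two derivatives bounded by an absolute constant. The profiles are constant on $[0,1]$. Hence, for $j\le2$, the $j$-th derivative of $y\mapsto W(\|y\|/h)$ has norm $O(h^{-j})$ in every dimension. The same holds for $I$, $J$ and $\chi$. The product rule gives property 1.

For property 4, inspect the first block of $w$ if $\psi\ge0$ and the second block otherwise. Name the vertex whose codeword is within $6h$ of that block, or vertex $0$ if there is none.

**The field.** The complex number $a+\mathrm ib$ equals $6\chi Ie^{-\mathrm i\psi}$ for $r\le5/2$ and $6\chi Je^{\mathrm i\psi}$ for $r\ge5/2$. Therefore
$$V\doteq\xi+\nabla f+\tau\nabla g=\xi+\nabla f_0+a\nabla b-b\nabla a=\xi+\nabla f_0+36\chi^2(J^2-I^2)\nabla\psi.$$
Outside the tubes, $V=\xi$ and $\|V\|\ge2h$ by (5).

Inside a tube, let $V^\perp$ be the component of $V$ in the coordinates $(\rho,w)$, and let $V^\psi\doteq\langle V,\partial\xi/\partial\psi\rangle$. Then $\|V\|^2=\|V^\perp\|^2+(V^\psi/\rho)^2$. Write $\hat y=y/\|y\|$. The terms containing $\hat y$ below vanish for $r\le1$. Since $\xi$ is the gradient of $\frac12(\rho^2-2\rho\cos\psi+1+\|w\|^2)$,
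$$V^\perp=(\rho-\cos\psi,\ w)+10\chi|W'|\,\hat y,$$
$$V^\psi=\rho\sin\psi-10h\chi'W-10\chi|W'|\,\langle\hat y,(0,\gamma')\rangle+36\chi^2(J^2-I^2).$$

Suppose that $u$ is not a solution. First assume $u\ne0$ or $\psi\ge0$. Then $\chi=1$ and $\chi'=0$, and there are four cases.

- If $r\in[0,2]\cup[3,4]$, then $|J^2-I^2|=1$, so $|V^\psi|\ge36-1.06-25>9$.
- If $r\in[2,3]$, then $\|V^\perp\|\ge400/81-\|\xi\|>1$.
- If $r\ge4$ and $\psi\ge0$, then $V=\xi+36J^2\nabla\psi$ and $\langle\xi,\nabla\psi\rangle=\sin\psi/\rho\ge0$. Thus $\|V\|\ge\|\xi\|\ge2h$, by (5) and disjointness.
- If $r\ge4$ and $\psi<0$, then $u\ne0$ and the $w$-component of $V$ is $w$. Its second block is within $6h$ of $E(u)$, so $\|V\|\ge14h$.

It remains to treat $u=0$ and $\psi<0$. Here $\gamma=0$ and $y=(\rho-1,w)$.

- If $\psi\le-2h$, then $\chi=\chi'=0$, so $\|V\|=\|\xi\|\ge\sin(2h)\ge h$.
- If $\psi>-2h$ and $r\ge1$, then $V^\perp=y+10\chi|W'|\hat y+(1-\cos\psi,0)$. Its norm is at least $h-2h^2\ge h/2$.
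- If $\psi>-2h$ and $r<1$, then $V^\psi=\rho\sin\psi-10h\chi'-36\chi^2$ is a sum of nonpositive terms. For $\psi\le-h$, the first gives $\|V\|\ge\sin h\ge h/2$. For $\psi>-h$, the last gives $\|V\|\ge36/\rho$.

This proves property 3. ∎

### B.2 Lemma 2

*Proof.* Let $H=O(h^{-2})$ be a power of four that dominates the bounds in Lemma 1(1) and is at least $1$. Set $\nu\doteq(9H)^{-1/2}$, $\eta_0\doteq h/(8H)$, $\kappa(t)\doteq\sigma(3-|t|)$ and $\xi\doteq x/\nu$. Define
$$\Phi(x,t)\doteq\kappa(t)\big(f(\xi)+tg(\xi)\big),\qquad U(x,t)\doteq2\sigma\Big(\frac{\tau(\xi)-t+\eta_0}{2\eta_0}\Big)-1,$$
$$\Psi(x,t,s)\doteq\tfrac12\|x\|^2+\tfrac12t^2+\nu^2\Phi(x,t)+\tfrac12\big(s-LU(x,t)\big)^2.$$

The functions $\Phi,U$ and their first two derivatives are bounded by $h^{-C}$. This gives the derivative bounds in (3) once $K$ is a large enough power of $L/h$. The $x$-gradients of $\Phi$ and $U$ vanish unless $\|x\|\le3$, and their $t$-derivatives vanish unless $|t|\le3$. Hence $\langle\nabla\Phi,(x,t)\rangle$ and $\langle\nabla U,(x,t)\rangle$ are also bounded by $h^{-C}$. The last bound in (3) follows from
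$$\langle\nabla\Psi,X\rangle=\|x\|^2+t^2+\nu^2\langle\nabla\Phi,(x,t)\rangle+(s-LU)\big(s-L\langle\nabla U,(x,t)\rangle\big).$$

Let $X$ be $\lambda$-critical. The $s$-component gives $|s-LU|\le1/K$. Consequently, the last term of $\Psi$ contributes at most $Lh^{-C}/K$ to the other components of the gradient. Moreover, $\nu^2|\partial_t\Phi|\le9H\nu^2=1$. If $K$ is a large enough power of $L/h$, the $x$- and $t$-components therefore give
$$\big\|\xi+\kappa(t)\big(\nabla f(\xi)+t\nabla g(\xi)\big)\big\|\le h/4,\qquad|t-\lambda|\le2.\tag{6}$$

If $\xi$ lay in no tube, (6) would give $\|\xi\|\le h/4$, contradicting Lemma 1(2). We may thus define $u(X)$ by $\xi\in T_{u(X)}$. If $|\lambda|\ge5$, then $|t|\ge3$ and $\kappa(t)=0$. Again $\|\xi\|\le h/4$, so $u(X)=0$. This proves part 2. Part 3 follows from Lemma 1(2) once $1/K\le\nu h$.

For part 1, suppose that $|t-\tau(\xi)|\le\eta_0$. Then $|t|\le2$ and $\kappa(t)=1$, so (6) gives
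$$\|\xi+\nabla f+\tau\nabla g\|\le h/4+\eta_0H<h/2.$$
By Lemma 1(3), $u(X)$ is a solution. If $u(X)$ is not a solution, only two possibilities remain. Either $t<\tau(\xi)-\eta_0$, in which case $U=1$ and $\lambda\le t+2\le3$. Or $t>\tau(\xi)+\eta_0$, in which case $U=-1$ and $\lambda\ge-3$. Together with $|s-LU|\le1/K$, this proves part 1. ∎

### B.3 Lemma 3

*Proof.* Let $\alpha\doteq1/(BR^5)$ and $G\doteq(\nabla\Psi(X_i)-\lambda_i(p)e_t)_{i\le k}$. Then $\nabla\ell(\theta;p)=\alpha RG$. By (3),
$$\|G\|\le kK(1+R)+\|\lambda(p)\|\le R^2/8+\|\lambda(p)\|.$$
For every $p$, it follows that $\|\nabla\ell\|\le\alpha R(R^2/8+B)\le1/2$. Similarly, $\|\nabla^2\ell\|\le\alpha R^2K(1+R)\le1$.

Now assume $\|\lambda(p)\|\le R/4$, so that $\|G\|\le R^2$. If $\|\theta\|\le1/2$, then $\theta-\nabla\ell\in\mathbb B$. Otherwise $\|X\|\ge R/2$, and (3) gives
$$\langle G,X\rangle\ge\|X\|\big(\|X\|-2kK-R/4\big)\ge R^2/16.$$
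Therefore
$$\|\nabla\ell\|^2\le\alpha^2R^6\le\alpha R^2/8\le2\alpha\langle G,X\rangle=2\langle\nabla\ell,\theta\rangle,$$
which implies $\|\theta-\nabla\ell\|\le\|\theta\|$. The projection is thus inactive, and $\operatorname{gap}(\theta;p)=\alpha R\|G\|$. A gap of at most $\alpha/K$ forces $\|G\|\le1/K$. ∎

### B.4 Theorem 1

*Proof.* **Reduction.** Use (4) with
$$k=1,\qquad L=16,\qquad\lambda(p)=\frac R\varepsilon\Big(p_1-\frac12\Big),\qquad B=\frac R\varepsilon.$$
Then $\lambda(D(\theta))=s/4$, whose magnitude is at most $R/4$. Suppose $\operatorname{gap}(\theta)\le\varepsilon/(KR^6)$. By Lemma 3, $X$ is $(s/4)$-critical. If $|s-16|\le1/K$, then $s/4>3$. If $|s+16|\le1/K$, then $s/4<-3$. Both alternatives in Lemma 2(1) are excluded, so $u(X)$ is a solution. Since $KR^6\le h^{-C}$, every $\varepsilon h^C$-stable model reveals a solution.

**Part 1.** Let the vertex set be $\{0,1\}^{n_0}$. There are an absolute constant $\beta>0$ and binary linear codes of length $n=O(n_0)$ that can be constructed, encoded, and decoded from any $\beta n$ errors in polynomial time (Spielman, 1996). Let $E(u)$ be the codeword of $u$ divided by $\sqrt n$. Fix a rational $h\le\min\{1/100,\sqrt\beta/20\}$. Then $E(0)=0$, and pairwise distances are at least $\sqrt\beta\ge20h$.

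If a vector is within $6h$ of $E(u)$, rounding it to $\{0,1/\sqrt n\}^n$ causes at most $144h^2n\le\beta n$ errors. The decoder therefore implements Lemma 1(4). The rest of the construction consists of elementary functions, with $h$, $L$, $K$ and $\nu$ fixed rational constants. Hence the risks and their gradients can be evaluated in polynomial time, and $u(X)$ can be recovered in polynomial time. This is a reduction from End-of-Line at accuracy $c\varepsilon$.

**Choice of scale.** For part 2, set $h\doteq(\delta/\varepsilon)^{1/C}$ and $n\doteq\lfloor d/4\rfloor-2\ge d/15$. For small enough $c$, we have $h\le1/400$. Let the codewords form a maximal $20h$-separated subset of the unit ball of $\mathbb R^n$ that contains $0$, and number them $0,\dots,N$. Comparing volumes gives
$$N+1\ge(20h)^{-n}\ge h^{-n/2}=(\varepsilon/\delta)^{\Omega(d)}.\tag{7}$$

**Part 2.** Let the graph be a uniformly random Hamiltonian path starting at $0$. Its last vertex is the only solution. By Lemma 1(4), a gradient query can be simulated by asking for the predecessor and successor of one vertex.

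Suppose that at most $q$ vertices have been queried and none was last. The revealed edges split the vertices into path fragments, at least $N-2q$ of which do not contain $0$. Conditionally on the answers, these fragments occur in uniformly random order. Any given vertex is therefore last with probability at most $1/(N-2q)$.

Counting the output as one more query, the success probability is at most $(q+1)/(N-2q)$. This is below $2/3$ when $q\le N/5$, since $N\ge19$. The claim follows from (7) after decreasing $c$. ∎

### B.5 Lemma 4

*Proof.* Let $S\doteq\{(\theta,p)\in\mathbb B\times[0,1]:\operatorname{gap}(\theta;p)=0\}$. Let $S_0$ consist of the points of $S$ that can be reached from $S\cap\{p=0\}$ by finitely many steps of length at most $\eta$ within $S$. This set is nonempty, because $\ell(\cdot;0)$ has a minimizer.

Suppose that no point of $S_0$ has $p=1$. The continuous function
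$$\varphi\doteq\max\{0,\ 1-\operatorname{dist}(\cdot,S_0)/\eta\}$$
equals $1$ on $S_0$ and $0$ on $S\setminus S_0$. By Brouwer's theorem, the map
$$(\theta,p)\mapsto\big(\Pi(\theta-\nabla\ell(\theta;p)),\ \varphi(\theta,p)\big)$$
has a fixed point, which lies in $S$. If it lies in $S_0$, then $p=1$, contrary to our assumption. Otherwise $p=0$, which places it in $S_0$. Both cases are contradictory, so a chain from $p=0$ to $p=1$ exists.

In a shortest chain, the points with even indices are more than $\eta$ apart. They lie in a ball of radius $2$ in $\mathbb R^{d+1}$, so there are at most $(1+4/\eta)^{d+1}$ of them. This gives the bound on $M$. ∎

### B.6 Theorem 2

*Proof.* **Upper bounds.** For $m=2$, run Algorithm 1 and write $z_j\doteq D_1(\theta^j)-p^j$. We have $z_0\ge0\ge z_M$, so the algorithm ends with $z_a\ge0\ge z_{a+1}$. Also $|z_a-z_{a+1}|\le(\varepsilon+1)\eta\le\delta/2$. By (1), $\operatorname{gap}(\theta^a)\le2z_a\le\delta$. The number of deployments is at most $\lceil\log_2M\rceil\le(d+1)\log_2(17/\delta)+2$.

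For general $m$, the map $\theta\mapsto\nabla\ell(\theta;D(\theta))$ is $3$-Lipschitz, so the gap is $5$-Lipschitz. Since the gap has a zero, it suffices to deploy every point of a $(\delta/5)$-net of $\mathbb B$. There is such a net with at most $(11/\delta)^d$ points.

**Levels.** For the lower bounds, let $k=1$ if $m=2$ and $k=2$ otherwise. Choose $h$, $n$ and the code as in (7), with the constant $C$ fixed below. Since $d\ge2(2n+4)$, we can split the parameters into $k$ blocks of dimension at least $2n+4$. Apply Lemma 2 with $L=1$ to the known path $0\to1\to\dots\to N$.

Let $\mathcal C_i$ be the set of points in block $i$ that are $\lambda$-critical for some $\lambda$. Define their level by
$$P(X_i)\doteq\begin{cases}u(X_i)&\text{if }s_i>0,\\ N&\text{otherwise.}\end{cases}$$
The level has two properties.

(a) *Points of $\mathcal C_i$ within distance $1/K$ have levels that differ by at most one.* If neither vertex is $N$, Lemma 2(1) shows that their $s$-coordinates have the same sign, and Lemma 2(3) gives the claim. If one vertex is $N$, the other is at least $N-1$, so both levels lie in $\{N-1,N\}$.

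(b) *A $5$-critical point has level $N$, and a $(-5)$-critical point has level $0$.* In both cases the vertex is $0$ by Lemma 2(2). Lemma 2(1) then gives $s_i<0$ in the first case and $s_i>0$ in the second.

**The response.** Let $\Gamma$ be a Discrete Brouwer instance on $\{0,\dots,N\}^k$. On $\mathcal C\doteq\prod_i\mathcal C_i$, let $P(X)$ be the vector of levels. Define
$$A_i^\pm\doteq\{X\in\mathcal C:\Gamma(P(X))=\pm e_i\},$$
$$\varphi_i(X)\doteq\big(1-2K\operatorname{dist}(X,A_i^+)\big)_+-\big(1-2K\operatorname{dist}(X,A_i^-)\big)_+,$$
where the distance to an empty set is infinite. By (a) and the second property of $\Gamma$, the sets $A_i^+$ and $A_i^-$ are at distance at least $1/K$. Thus $\varphi_i=\pm1$ on $A_i^\pm$. Also $|\varphi_i|\le1$, and $\varphi_i$ is $4K$-Lipschitz.

Put $\varepsilon'\doteq\varepsilon/(8KR)$ and
$$D_i(\theta)\doteq\tfrac13+\varepsilon'\varphi_i(R\theta),\qquad i=1,\dots,k,$$
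with all remaining mass on group $0$. This is a probability vector, and its sensitivity is at most $4kKR\varepsilon'\le\varepsilon$.

Use the risks (4) with $\lambda_i(p)=5(p_i-\frac13)/\varepsilon'$ and $B=5/\varepsilon'$. They do not depend on $\Gamma$. We have $\lambda_i(D(\theta))=5\varphi_i(X)$, so $\|\lambda(D(\theta))\|\le R/4$. The threshold in Lemma 3 is $\varepsilon/(40K^2R^6)$. We fix $C$ so that this is at least $\varepsilon h^C=\delta$.

**Correctness.** If $\theta$ is $\delta$-stable, Lemma 3 shows that $X\in\mathcal C$ and that $X_i$ is $5\varphi_i(X)$-critical. If $\Gamma(P(X))=e_i$, then $\varphi_i(X)=1$, and (b) gives $P(X_i)=N$. The point $P(X)+\Gamma(P(X))$ would then leave the grid. The value $-e_i$ is excluded in the same way. Hence $P(X)$ is a zero of $\Gamma$.

**Counting deployments.** The value $D(\theta)$ depends on $\Gamma$ only through the levels of points of $\mathcal C$ within distance $1/(2K)$ of $R\theta$. By (a), there are at most $2^k$ such level vectors, and they can be listed without querying $\Gamma$. A learner that uses $q$ deployments therefore solves Discrete Brouwer with $2^kq$ queries.

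For $k=2$, the bound of Chen and Teng gives $q=\Omega(N)$. For $k=1$, take $\Gamma(j)=\operatorname{sign}(j^*-j)$ with $j^*$ uniform on $\{0,\dots,N\}$. With its randomness fixed, an algorithm making $2q$ queries has at most $3^{2q}$ possible outputs. Thus $3^{2q}\ge\frac23(N+1)$. Both lower bounds now follow from (7) after decreasing $c$. ∎

### B.7 Theorem 3

*Proof.* **Part 1.** In Algorithm 2, extend $p\mapsto D(\theta^p)$ affinely over each cell. This gives a continuous map from $\Delta_m$ to itself, which has a fixed point. The barycentric coordinates of that point satisfy the equation in step 3, so solving one linear program per cell succeeds.

The pooled shares $\bar p=\sum_p\mu_pD(\theta^p)$ then lie in the selected cell. By (1), every member satisfies
$$\operatorname{gap}(\theta^p;\bar p)\le\operatorname{gap}(\theta^p;p)+2\,\mathrm{TV}(p,\bar p)\le\delta.$$
Each vertex of the triangulation costs one deployment and $O(\delta^{-2})$ gradient queries.

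For $m=2$, the quantity $D_1(\theta^p)-p$ is nonnegative at $p=0$ and nonpositive at $p=1$. Bisection finds a cell on which it changes sign or vanishes after training and deploying $O(\log(1/\delta))$ models.

**Part 2.** Let $k=m-1$. The affine hulls of sets of at most $k$ vertices of $\{-1,1\}^k$ form a finite family of proper affine subspaces. Choose a rational $s^*\in(-\frac12,\frac12)^k$ outside their union, and let $\omega>0$ be its $\ell_\infty$ distance to that union. Choose an integer $L>\max\{2,25/\omega\}$. These choices depend only on $m$.

Given an End-of-Line instance, take the code and scale from the proof of Theorem 1(1). Use (4) with $k$ copies of the switch, $B=m^3R/\varepsilon$, and
$$\lambda_i(p)\doteq\frac18\Big(\frac{m^2R}\varepsilon\Big(p_i-\frac1m\Big)-Ls_i^*\Big).$$
The response in the theorem, with the remaining mass on group $0$, is a probability vector with sensitivity at most $\varepsilon\sqrt k/m^2\le\varepsilon$.

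Consider a pool of at most $k$ models. Let $s^j\in\mathbb R^k$ be the vector of switch outputs of member $j$, and let $\bar s\doteq\sum_j\mu_js^j$. Then
$$\lambda(\bar p)=(\bar s-Ls^*)/8.$$
Since $\|\bar s\|\le R$ and $L\|s^*\|\le R$, we have $\|\lambda(\bar p)\|\le R/4$. Set $c_m\doteq1/(m^3KR^6)$. If the pool is $c_m\varepsilon$-stable, Lemma 3 shows that block $i$ of every member is $\lambda_i(\bar p)$-critical.

Suppose that none of these blocks determines a solution. By Lemma 2(1), there are vectors $v^j\in\{-1,1\}^k$ with $\|s^j-Lv^j\|_\infty\le1$. If $\lambda_i(\bar p)>3$, the same lemma forces $v_i^j=-1$ for every $j$. This gives $\lambda_i(\bar p)\le(1-L/2)/8<0$, a contradiction. The case $\lambda_i(\bar p)<-3$ is symmetric. Therefore $\|\bar s-Ls^*\|_\infty\le24$, and
$$\Big\|\sum_j\mu_jv^j-s^*\Big\|_\infty\le\frac{25}L<\omega.$$
The sum is a convex combination of at most $k$ vertices of the cube, which contradicts the definition of $\omega$.

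Hence one of the at most $k^2$ blocks determines a solution. Decoding and checking all of them takes polynomial time, which completes the reduction. ∎
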